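# Learning to detect an oddball target with bounded excess cost and the fewest switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $K\ge3$ arms produces observations whose law differs from the common law of the others. Both laws are unknown members of a vector exponential family. The odd arm must be found with probability of false detection at most $\alpha$, and both observations and changes of arm are charged. The optimal expected cost is known to be $(1+o(1))\log(1/\alpha)/D^*$. We show that it is $\log(1/\alpha)/D^*+O(1)$, and that one policy attains this at every configuration. We also find exactly how many switches optimality requires. First-order optimal delay needs $s_K=3(K-1)/2+2/K$ switches on average, and this many suffice for an excess delay that grows arbitrarily slowly. A bounded excess delay needs exactly one more switch for families such as the Gaussian and the Poisson, and no more for families on a finite alphabet. For the former class we also give the exact delay under a budget on the number of switches.

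## I. Introduction

We study the search for an odd arm in a $K$-armed bandit with fixed confidence. At each stage the decision maker observes one arm of his choice. He knows the exponential family that generates the observations, but he knows neither the odd parameter nor the common one. He pays for every observation and every change of arm, and must err with probability at most $\alpha$.

This is a problem of sequential design in the sense of Chernoff [4]. Vaidhiyan and Sundaresan [3] found the optimal growth rate of the delay for Poisson arms. Prabhu, Bhashyam, Gopalan and Sundaresan [1, Theorem 9] treated vector exponential families with switching costs. Their policy reconsiders its arm with probability $\gamma$ at each stage. Its cost divided by $\log(1/\alpha)$ approaches the optimal constant $1/D^*$ when first $\alpha\to0$ and then $\gamma\to0$. For fixed $\gamma$, it switches order $\log(1/\alpha)$ times. The proof assumes that the optimal sampling proportions are bounded away from zero over all configurations. The later paper [2] uses forced exploration instead and allows general hypotheses, with a conclusion of the same form.

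First-order optimality without switching costs is now known in great generality; see Garivier and Kaufmann [5], Deshmukh et al. [6], and Degenne and Serré [7]. For *known* distributions, Lambez and Cohen [8] obtain first-order optimality with a bounded expected number of switches. Keener [9] and Lalley and Lorden [10] study second-order efficient designs for finitely many states of nature. Without control, optimality up to an additive constant is possible for finitely many alternatives [11], whereas a continuum of alternatives can force a term of order $\log\log(1/\alpha)$ [12]. Limited adaptivity has also been studied through batches in pure exploration [13] and through switch budgets in regret minimisation [14].

To our knowledge, earlier work gives neither a bounded remainder nor the least number of switches for the odd arm problem with unknown parameters.

### A. Our contributions

- We reduce the remainder in the main theorem of [1] from $o(\log(1/\alpha))$ to $O(1)$. There is no second limit and no assumption on the sampling proportions.
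- We show that the least expected number of switches compatible with first-order optimal delay is $s_K=3(K-1)/2+2/K$. This gives the exact second term of the total cost when the price of a switch grows as $\alpha\to0$.
- We find the least expected number of switches compatible with bounded excess delay. It is $s_K$ or $s_K+1$, according to a simple property of the family.
- For the Gaussian, Poisson and similar families, we find the optimal delay under every switch budget, among policies whose delay is within a constant factor of optimal.

### B. Overview of the proposed policy

The policy inspects the arms in random order until it sees a difference, and then estimates the two parameters. It next stays on each arm in turn until an estimated log-likelihood ratio for that arm crosses a level. The separation of estimation from testing follows Kiefer and Sacks [15]. The use of a fixed fraction of the final sample for estimation resembles Hall's triple sampling [16]. Sampling arms consecutively up to likelihood levels is the device of [8], applied here with estimated parameters.

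The stopping rule starts from the modified generalised likelihood ratio (GLR) of [1], [3], whose numerator is averaged over a prior. We let the prior depend on the configuration in the denominator, as is familiar from the method of mixtures [17], [18]. The key observation is that, for each pair of locations, a configuration can be recovered from its nearest alternative. The prior can therefore be concentrated where it is needed, and no $\log\log(1/\alpha)$ penalty arises.

## II. Preliminaries and overview of main result

### A. Exponential family basics

Let $f(x|\eta)=h(x)\exp(\eta^T\mathbf T(x)-A(\eta))$ be a minimal exponential family whose natural parameter space $\Psi=\{A<\infty\}\subset\mathbb R^d$ is open. We use the following standard facts [19].

The function $A$ is lower semicontinuous on $\mathbb R^d$, and smooth with positive definite Hessian on $\Psi$. The mean map $\kappa=\nabla A$ is a diffeomorphism onto an open convex set. On that set the convex conjugate $F$ of $A$ is smooth with positive definite Hessian, and $\nabla F$ inverts $\kappa$. The relative entropy is

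$$D(\eta\|\theta)=A(\theta)-A(\eta)-(\theta-\eta)^T\kappa(\eta)=F(\kappa(\eta))-\theta^T\kappa(\eta)+A(\theta).\tag{1}$$

For $\eta$ in a compact set, Taylor's theorem gives $D(\eta\|\theta)\le C|\theta-\eta|^2$ for $\theta$ near $\eta$. Together with convexity in $\theta$, it also gives

$$D(\eta\|\theta)\ge c\min\{|\theta-\eta|^2,|\theta-\eta|\}\qquad\text{for all }\theta\in\Psi.\tag{2}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the family, on $K$ and on the compact set under discussion, but not on $\alpha$.

Call the family **bounded** if $\sup_\eta D(\eta\|\theta)<\infty$, and **unbounded** otherwise. The choice of $\theta$ does not matter (Appendix A). Families on a finite alphabet are bounded. The Gaussian, Poisson and gamma families are unbounded.

### B. Problem model

Let $\Xi=\{(\eta_1,\eta_2)\in\Psi^2:\eta_1\ne\eta_2\}$. In the configuration $\psi=(i,\xi)$, with $\xi=(\eta_1,\eta_2)\in\Xi$, arm $i$ has parameter $\eta_1$ and the other arms have parameter $\eta_2$. The *type* $[a]$ of arm $a$ is $1$ if $a=i$ and $2$ otherwise. Write $\kappa_1=\kappa(\eta_1)$ and $\kappa_2=\kappa(\eta_2)$.

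The arms carry independent i.i.d. streams $X_{a,1},X_{a,2},\dots$, and a pull reveals the next term of a stream. A possibly randomised policy pulls arms $A_1,A_2,\dots$, stops after $\tau$ pulls, and names an arm $\delta$. It belongs to $\Pi(\alpha)$ if $P_{(i,\xi)}(\tau<\infty,\ \delta=i)\ge1-\alpha$ for all $(i,\xi)$. Let $N_a^n$ be the number of pulls of $a$ up to time $n$, and put

$$b=\log(1/\alpha),\qquad Y_a(n)=\sum_{l\le n}\mathbf T(X_{a,l}),\qquad \Delta_a(n)=Y_a(n)-n\kappa_{[a]}.$$

Limits are taken as $\alpha\to0$, and "w.h.p." means with probability tending to one.

The tolerance vectors of [1], whose entries have bounded ratios, are covered as well. One uses the largest entry in the converse and the smallest in the policy, which changes $b$ by a bounded amount.

### C. Costs

A change from $a$ to $a'$ costs $g(a,a')\in[0,g_{\max}]$, with $g(a,a)=0$. The number of switches and the total cost are

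$$S=\sum_{n<\tau}1\{A_n\ne A_{n+1}\},\qquad \mathcal C=\tau+\sum_{n<\tau}g(A_n,A_{n+1}).$$

Write $\bar S(\xi)=K^{-1}\sum_iE_{(i,\xi)}S$. A lower bound on $\bar S$ also bounds the expected number of switches for the worst location.

A *scheme* is a choice of $\pi_\alpha\in\Pi(\alpha)$ for all small $\alpha$. Its *excess delay* at $\psi$ is $E_\psi\tau-b/D^*(\xi)$, with $D^*$ defined in (3) below. A scheme is *first-order optimal* if its excess delay is $o(b)$ at every $\psi$. It has *bounded excess* if its excess delay is $O(1)$ at every $\psi$.

### D. Informal preview of the main result

The central constant is

$$s_K=\frac{3(K-1)}2+\frac2K .$$

With fewer than $s_K$ switches on average, first-order optimality is impossible. With $s_K$, the excess delay can grow as slowly as we please. With $s_K+1$ it can be bounded, and the extra switch is needed precisely for unbounded families. Theorem 10 gives the full statement.

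## III. The converse (lower bounds on delay and switches)

### A. The complexity $D^*$ and the optimal allocation

Let $r=(K-2)/(K-1)$. There is a unique $\tilde\eta=\tilde\eta(\xi)$ whose mean $\tilde\kappa$ lies on the open segment from $\kappa_1$ to $\kappa_2$ and which satisfies

$$D(\eta_1\|\tilde\eta)=rD(\eta_2\|\tilde\eta)=:D^*(\xi).\tag{3}$$

This is the constant of [1, Proposition 3 and Appendix A]. The nearest alternative to $\psi$ with odd arm $j$ is $(j,\eta_2,\tilde\eta)$.

Put $D_1=D^*$ and $D_2=D^*/r$, and define $w_1(\xi),w_2(\xi)>0$ by

$$w_1D_1+(K-2)w_2D_2=1,\qquad w_1(\kappa_1-\tilde\kappa)+(K-2)w_2(\kappa_2-\tilde\kappa)=0.\tag{4}$$

Then $w_1+(K-1)w_2=1/D^*$. Also,

$$w_1D(\eta_1\|\theta)+(K-2)w_2D(\eta_2\|\theta)\ge1\quad\text{for all }\theta,\tag{5}$$

because the left side is convex and has zero gradient at $\tilde\eta$. Finally, (3) gives, for arbitrary numbers $N_a$,

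$$\frac1{K-1}\sum_{j\ne i}\sum_{a\ne j}N_aD_{[a]}=D^*\sum_aN_a.\tag{6}$$

**Lemma 1.**

(a) The functions $\tilde\eta,D^*,w_1,w_2$ are smooth on $\Xi$. The map $\Phi(\xi)=(\eta_2,\tilde\eta(\xi))$ is injective, and its Jacobian determinant never vanishes.

(b) The function $w_2$ has a strictly negative derivative when $\kappa_1$ moves directly away from $\kappa_2$. So does $w_1$ when $\kappa_2$ moves directly away from $\kappa_1$.

(c) $w_2(\eta_2,\eta_1)<w_1(\eta_1,\eta_2)$.

(d) Let $\nu(\theta)=\inf_{\eta\ne\theta}w_2(\eta,\theta)$. For an unbounded family, $\sup_\eta D^*(\eta,\theta)=\infty$ and $\nu(\theta)=0$ for every $\theta$. For a bounded family, $\nu$ is bounded away from zero on compact sets.

*Proof.* See Appendix A. ∎

We do not use Assumption 4 of [1], which can in fact fail. Take zero-mean Gaussian arms with odd variance $x\to0$ and common variance $1$. By (3), the intermediate variance $z$ solves $x/z-1-\log(x/z)=r(1/z-1+\log z)$, so $z\to0$. Hence $(K-2)w_2/w_1=(z-x)/(1-z)\to0$.

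### B. The lower bound on delay

Given counts $N_a$, abbreviate $\Delta_a=\Delta_a(N_a)$ and $N_{-j}=\sum_{a\ne j}N_a$. For $j\ne i$, the log-likelihood ratio of $\psi$ against $(j,\eta_2,\theta)$ is

$$\Lambda_j(\theta)=\sum_{a\ne j}\big[N_aD(\eta_{[a]}\|\theta)+(\eta_{[a]}-\theta)^T\Delta_a\big].\tag{7}$$

With $G_j(\theta)=\sum_{a\ne j}(Y_a(N_a)-N_a\kappa(\theta))$, formula (1) gives

$$\Lambda_j(v)=\Lambda_j(\theta)+N_{-j}D(\theta\|v)-(v-\theta)^TG_j(\theta).\tag{8}$$

In the rest of this section, $N_a=N_a^\tau$. The first assertion below is the usual change-of-measure bound [1, Proposition 1], up to its additive constant. The second says that a nearly optimal policy has almost no freedom in its final counts.

**Proposition 2.** Every $\pi\in\Pi(\alpha)$ satisfies $E_\psi\tau\ge(b-3)/D^*$. If $\xi$ lies in a compact subset of $\Xi$, $1\le M\le b$, and $E_\psi\tau\le b/D^*+M$, then

$$E_\psi|N_a-bw_{[a]}|\le C\sqrt{bM}\quad\text{for every }a.$$

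*Proof.* We may assume $E_\psi\tau<\infty$. Let $j\ne i$ and $\theta\ne\eta_2$. A change of measure on $\{\delta=i\}$ gives $P_\psi(\Lambda_j(\theta)\le b-x)\le\alpha+e^{-x}$. A change of measure on the whole space bounds the same probability by $e^{b-x}$. Integrate the first bound over $0<x<b$ and the second over $x>b$ to get

$$E_\psi(b-\Lambda_j(\theta))^+\le\alpha b+2\le3.\tag{9}$$

Wald's identities give $E\Delta_a=0$ and $E|\Delta_a|^2\le CE\tau$. By (6) and (7), the average of $E\Lambda_j(\tilde\eta)$ over $j\ne i$ equals $D^*E\tau$. Each term is at least $b-3$, which proves the first assertion.

Under the further hypothesis, each term is also at most $b+CM$. Thus $E|\Lambda_j(\tilde\eta)-b|\le CM$ by (9). Apply (8) with $\theta=\tilde\eta$ and $v_\pm=\tilde\eta\pm\epsilon\mathbf e$, where $\mathbf e$ is a coordinate vector and $\epsilon=c\sqrt{M/b}$ with $c$ small. This gives

$$\pm\epsilon\,\mathbf e^TG_j(\tilde\eta)\le|\Lambda_j(\tilde\eta)-b|+(b-\Lambda_j(v_\pm))^++C\epsilon^2\tau .$$

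Hence $E|G_j(\tilde\eta)|\le C\sqrt{bM}$.

Put $x_a=N_a-bw_{[a]}$. By (4), (7) and $E|\Delta_a|\le C\sqrt b$, each of

$$\sum_{a\ne j}x_aD_{[a]},\qquad\sum_{a\ne j}x_a(\kappa_{[a]}-\tilde\kappa)\qquad(j\ne i)$$

has expected norm at most $C\sqrt{bM}$. These linear expressions vanish together only at $x=0$. Indeed, the first set makes all non-odd coordinates equal. The second then makes $x$ a multiple of $(w_{[a]})_a$, and the first makes that multiple zero. The coefficients are continuous in $\xi$, so the conclusion follows by compactness. ∎

### C. The lower bounds on switches

A *visit* is a maximal run of pulls of one arm. A *return* is a visit to an arm that was visited before. If all arms are visited, $S$ equals $K-1$ plus the number of returns.

Let $\sigma$ be the number of pulls before the first pull of the odd arm, with $\sigma=\tau$ if there is none. The law of the history up to $\sigma$ does not depend on $\eta_1$.

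Write $\rho=p$ if the odd arm is the $p$th distinct arm pulled. The probability $P_{(i,\xi)}(\rho=p)$ equals the probability that $i$ is the $p$th distinct arm pulled when *all* arms have parameter $\eta_2$. Its sum over $i$ is therefore at most one. If the odd arm is pulled w.h.p. for each $i$, the sum over both $i$ and $p$ tends to $K$. In that case

$$\sum_iP_{(i,\xi)}(\rho=p)\to1,\qquad p=1,\dots,K.\tag{10}$$

**Proposition 3.** Every first-order optimal scheme satisfies $\liminf\bar S(\xi)\ge s_K$ for every $\xi$.

*Proof.* By Proposition 2, $N_a/b\to w_{[a]}$ in probability at every configuration. In particular, all arms are visited w.h.p. We record two consequences.

**(A)** Compare with $(i,\eta,\eta_2)$ for arbitrary $\eta\ne\eta_2$. For each $a\ne i$ and $\epsilon>0$, this shows that $N_a^\sigma\le b(\nu(\eta_2)+\epsilon)$ w.h.p. Lemma 1(b) gives $\nu(\eta_2)<w_2(\xi)$. Thus w.h.p. the policy returns to each of the $\rho-1$ arms that precede the odd arm.

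**(B)** For $j\ne i$, let $\sigma_j$ be the number of pulls before an arm outside $\{i,j\}$ is pulled, capped at $\tau$. The history up to $\sigma_j$ has the same law under $\psi$ and under $(j,\eta_2,\eta_1)$. Hence $N_i^{\sigma_j}\le b(w_2(\eta_2,\eta_1)+\epsilon)$ w.h.p. By Lemma 1(c), w.h.p. arm $i$ is pulled after every $\sigma_j$.

If $\rho\le2$, the first visit to $i$ ends by some $\sigma_j$, so (B) forces a return to $i$. There are thus at least $\rho-1+1\{\rho\le2\}$ returns w.h.p. By (10),

$$\liminf\bar S\ge K-1+\frac1K\Big(\frac{K(K-1)}2+2\Big)=s_K.\qquad∎$$

**Proposition 4.** Let the family be unbounded and let a scheme have bounded excess. Then $\liminf\bar S(\xi)\ge s_K+1$ on a dense open subset of $\Xi$. If the excess is bounded locally uniformly in $\xi$, the inequality holds on all of $\Xi$.

*Proof.* The function $\xi\mapsto E_{(i,\xi)}\tau=\sum_{n\ge0}P_{(i,\xi)}(\tau>n)$ is a sum of nonnegative continuous functions, so it is lower semicontinuous. For $M=1,2,\dots$, consider the set of $\xi$ at which the excess is at most $M$ for all $i$ and all $\alpha\le1/M$. These sets are closed and cover $\Xi$. By Baire's theorem, the union of their interiors is dense. In the locally uniform case this union is $\Xi$. Fix $\xi$ in one of the interiors.

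*Claim.* Let $a$ be an arm. Let $\zeta\le\tau$ be a random time at which the arms of the other type have received $o_P(b)$ pulls in total. Then w.h.p. $a$ is pulled after $\zeta$.

To prove the claim, fix $\beta,\epsilon>0$. By Lemma 1(b), we can move the parameter of the other type by at most $C\beta/\sqrt b$ to obtain $\xi'$ with

$$bw_{[a]}(\xi')\le bw_{[a]}(\xi)-2\beta\sqrt b .$$

Let $\zeta_\epsilon$ be the time at which the other type has received $\lceil\epsilon b\rceil$ pulls, capped at $\tau$. Consider the event

$$U=\{N_a^{\zeta_\epsilon}\ge bw_{[a]}(\xi)-\beta\sqrt b\}.$$

Proposition 2 and Markov's inequality give $P_{(i,\xi')}(U)\le C/\beta$. The event $U$ depends only on the first $\lceil\epsilon b\rceil$ terms of each stream whose law was changed. The relative entropy between the two laws of those terms is at most $C\epsilon\beta^2$ for large $b$. Pinsker's inequality therefore gives $P_\psi(U)\le C/\beta+C\beta\sqrt\epsilon$.

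We also have $P_\psi(N_a<bw_{[a]}(\xi)-\beta\sqrt b)\le C/\beta$, and $\zeta\le\zeta_\epsilon$ w.h.p. Consequently,

$$\limsup P_\psi(N_a^\zeta=N_a)\le2C/\beta+C\beta\sqrt\epsilon .$$

Letting $\epsilon\to0$ and then $\beta\to\infty$ proves the claim.

Since $\nu\equiv0$, (A) gives $\sigma=o_P(b)$. The claim, applied at the end of the first visit to $i$, forces a return to $i$. Together with (A), this gives at least $\rho$ returns w.h.p.

When $\rho=1$ we show that there are at least three. The length of an initial run on arm $i$ has the same law under $(j,\eta,\eta_1)$ for any $j\ne i$ and $\eta\ne\eta_1$. It is therefore $o_P(b)$, because $\nu(\eta_1)=0$. On $\{\rho=1\}$, let $\zeta$ be the time just before the second visit to $i$, capped at $\tau$. Elsewhere put $\zeta=0$. By the claim, w.h.p. every non-odd arm is pulled after $\zeta$.

If at least two non-odd arms were visited by time $\zeta$, we get returns to both of them and to $i$. If only one arm $j$ was, the second visit to $i$ ends by $\sigma_j$. Then (B) forces a third visit to $i$, and there is also a return to $j$. By (10),

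$$\liminf\bar S\ge K-1+\frac1K\Big(3+\sum_{p=2}^Kp\Big)=s_K+1.\qquad∎$$

### D. The lower bound under a switch budget

A scheme has *budget* $s$, an integer, if $P_\psi(S\le s)\to1$ for every $\psi$. It is *order optimal* if $\sup_\psi D^*(\xi)\limsup E_\psi\tau/b<\infty$.

For $2\le k\le K-1$, let $D^{(k)},\tilde\eta^{(k)},w^{(k)}$ be the quantities in (3) and (4) for a problem with $k+1$ arms. By (5),

$$D^{(k)}=\min_\theta\max\Big\{D(\eta_1\|\theta),\ \frac{k-1}kD(\eta_2\|\theta)\Big\}.$$

Hence $D^*/2\le D^{(k)}\le D^*$. Put $k_p=\min\{K-1,s-p+1\}$ and, for $s\ge K+1$,

$$\Gamma_s(\xi)=\frac1K\sum_{p=1}^K\frac1{D^{(k_p)}(\xi)}.\tag{11}$$

**Proposition 5.** Let the family be unbounded. If an order optimal scheme has budget $s$, then $s\ge K+1$, and for every $\xi$,

$$\liminf\frac1{Kb}\sum_iE_{(i,\xi)}\tau\ge\Gamma_s(\xi).$$

*Proof.* We have $E_\psi\sigma\le E_{(i,\eta,\eta_2)}\tau$ for every $\eta\ne\eta_2$. Lemma 1(d) thus gives $E_\psi\sigma=o(b)$. Fix $j\ne i$, $\theta\ne\eta_2$ and $\epsilon\in(0,1)$. By (7), (9) and $E|\Delta_a|=O(\sqrt b)$, w.h.p.

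$$\sum_{a\ne j}(N_a-N_a^\sigma)D(\eta_{[a]}\|\theta)\ge(1-\epsilon)b.$$

Take $\theta=\eta_1$ and all $j\ne i$. It follows that w.h.p. the odd arm is pulled and at least two non-odd arms are pulled after $\sigma$. On $\{\rho=p,\ S\le s\}$, at most $k_p$ non-odd arms are pulled after $\sigma$. By (10) with $p=K$, we must have $s\ge K+1$.

On the same event, take $\theta=\tilde\eta^{(k_p)}$. Average the displayed inequality over $j$ in a set of $k_p$ non-odd arms that contains those pulled after $\sigma$. Identity (6) for $k_p+1$ arms yields $D^{(k_p)}\tau\ge(1-\epsilon)b$. Now use (10) and let $\epsilon\to0$. ∎

## IV. A modified GLRT with few switches

### A. Notations

Let $b\ge1$. Choose $\omega=\omega(\alpha)\to\infty$ with $1\le\omega\le b^{1/8}$, and put $m=\lceil b/\omega\rceil$. Let $\hat\theta_a(n)=\kappa^{-1}(Y_a(n)/n)$ and $\bar\theta_a=\hat\theta_a(m)$. Arms $a$ and $a'$ *match* if $|\bar\theta_a-\bar\theta_{a'}|\le b^{-1/8}$.

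To *bring* an arm to $x$ is to pull it until its count is at least $x$. Each arm has a quota $m_a$, which equals $m$ unless the policy resets it. For a configuration $\psi$, define

$$L_a(n)=\sum_{l\le n}\log\frac{f(X_{a,l}|\eta_{[a]})}{f(X_{a,l}|\tilde\eta)}.$$

To *fill* arm $a$ under $\psi$ is to pull it until its count $n$ satisfies $n\ge m_a$ and $L_a(n)>bw_{[a]}D_{[a]}$. By (4), these levels add up to $b$ over $a\ne j$, for every non-odd arm $j$.

### B. GLR statistic

Let $c_d^{-1}=\int_{\mathbb R^{2d}}e^{-|x|}dx$. With $\Phi$ as in Lemma 1, define

$$q(\xi|\xi')=c_d\,b^d\,|\det\nabla\Phi(\xi)|\exp\big(-\sqrt b\,|\Phi(\xi)-\xi'|\big).\tag{12}$$

Since $\Phi$ is injective, a change of variables gives $\int_\Xi q(\xi|\xi')d\xi\le1$. Let $f_n(\psi)$ be the likelihood of the first $n$ observations. For $i\ne j$, put

$$Z_{ij}(n)=\inf_{\xi'\in\Xi}\ \log\int_\Xi\frac{f_n(i,\xi)}{f_n(j,\xi')}\,q(\xi|\xi')\,d\xi.\tag{13}$$

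The logarithm is continuous in $\xi'$ or identically infinite, so $Z_{ij}(n)$ is measurable.

Location $j$ is *eliminated*, permanently, once $Z_{ij}(n)\ge b+\log(K-1)$ for some $i\ne j$. All our policies stop as soon as at most one location remains, and name that location. If none remains, they name any arm.

### C. The policies $\pi^0$, $\pi^1$ and $\pi^0_s$

The policies $\pi^0$ and $\pi^1$ first relabel the arms uniformly at random. For $\pi^1$ we take $\omega=b^{1/8}$. They then sample as follows.

1. **Search.** For $a=1,2,\dots$, bring arm $a$ to $m$. In $\pi^0$, before leaving the arm, reset $m_a=\max\{m,\lceil b\nu(\bar\theta_a)/2\rceil\}$ and bring it to $m_a$. End the search at the first arm $p\ge2$ that does not match arm 1.

2. **Estimate.** In $\pi^1$ only, reset
$$m_p=\max\{m,\lceil bw_2(\bar\theta_1,\bar\theta_p)/2\rceil\},\qquad m_1=\max\{m,\lceil bw_2(\bar\theta_p,\bar\theta_1)/2\rceil\},$$
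then bring arm $p$ to $m_p$, and then arm 1 to $m_1$. In both policies, form the guesses
$$\hat\psi_1=(1,\hat\theta_1(m_1),\hat\theta_p(m_p)),\qquad\hat\psi_p=(p,\hat\theta_p(m_p),\hat\theta_1(m_1)).$$

3. **Choose a guess.** If $p\ge3$, adopt $\hat\psi_p$. If $p=2$, fill the current arm under the guess that makes it non-odd, and then bring arm 3 to $m$. Adopt $\hat\psi_2$ if arm 3 matches arm 1, and $\hat\psi_1$ otherwise.

4. **Fill.** Under the adopted guess, fill the arms along the route in the table below. If the last arm of the route is not the guessed odd arm, do not leave the preceding arm until that last location has been eliminated. After filling the last arm, keep pulling it.

| Guessed odd arm | Route of $\pi^0$ | Total switches | Route of $\pi^1$ | Total switches |
|---|---|---|---|---|
| $1$ | $3,\dots,K,1$ | $K$ | $3,\dots,K,2,1$ | $K+2$ |
| $2$ | $3,\dots,K,1,2$ | $K+1$ | $3,\dots,K,2$ | $K+1$ |
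| $p\ge3$ | $p,\dots,K,1,\dots,p-1$ | $K+p-2$ | $1,\dots,p-1,p+1,\dots,K,p$ | $K+p-1$ |

The totals include steps 1–3. Their averages over the $K$ locations are $s_K$ for $\pi^0$ and $s_K+1$ for $\pi^1$.

**Safeguard.** If a required quantity is undefined, or the search finds no $p$, or time reaches $\lceil b^2\rceil$, the policy pulls the arms cyclically from then on.

For an unbounded family and $s\ge K+1$, we also define $\pi^0_s$. It agrees with $\pi^0$ unless the search ends with $k=k_p<K-1$, which forces $p\ge4$. In that case it adopts $\hat\psi_p$ and visits only the first $k+1$ arms of the route of $\pi^0$. It brings each of them to $(b+b^{3/4})w^{(k)}_{[a]}$, computed under $\hat\psi_p$. If it has not stopped by then, it invokes the safeguard.

## V. Achievability preliminaries

We show in turn that the policies stop, that they meet the error constraint, and that they attain the lower bounds. The bounds in this section are uniform for $\xi$ in a compact subset of $\Xi$.

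*1) Probability of stopping in finite time.*

**Proposition 6.** Each of the three policies satisfies $P_\psi(\tau>n)\le Ce^{-cn}$ for all $b\ge1$ and $n\ge Cb^2$. In particular, $E_\psi\tau^2\le Cb^4$.

*Proof.* See Appendix B. ∎

*2) Probability of false detection.*

**Proposition 7.** Each of the three policies belongs to $\Pi(\alpha)$.

*Proof.* Let $(j,\xi')$ be the true configuration. The integral in (13), evaluated at this $\xi'$, is a nonnegative martingale with initial value at most one. It dominates $e^{Z_{ij}(n)}$. By Ville's maximal inequality, it reaches $(K-1)/\alpha$ with probability at most $\alpha/(K-1)$. Summing over $i\ne j$ shows that $j$ is eliminated with probability at most $\alpha$. The policy stops almost surely, and it is correct unless $j$ has been eliminated. ∎

*3) Achievability.*

**Proposition 8.** Put $\omega_*=\omega$ for $\pi^0$ with an unbounded family, and $\omega_*=1$ in all other cases. For small $\alpha$, the policies $\pi^0$ and $\pi^1$ satisfy

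$$E_\psi\tau\le b/D^*+C\omega_*.$$

Moreover, $E_\psi S\le s_K+o(1)$ for $\pi^0$, and $E_\psi S\le s_K+1+o(1)$ for $\pi^1$.

**Proposition 9.** The policy $\pi^0_s$ has budget $s$ and satisfies $E_\psi\tau\le b\Gamma_s(\xi)+o(b)$.

*Proofs.* See Appendix B. ∎

## VI. The main result

**Theorem 10.** Let $K\ge3$, let the family be as in Section II-A, and let $b=\log(1/\alpha)$.

**(a) Total cost.** For arbitrary switching costs and every $\psi$,

$$\frac{b-3}{D^*}\le\inf_{\pi\in\Pi(\alpha)}E_\psi\mathcal C(\pi)\le E_\psi\mathcal C(\pi^1)\le\frac b{D^*}+O(1)+(s_K+1+o(1))\,g_{\max}.$$

The policy and the $O(1)$ and $o(1)$ terms do not depend on the costs, and these terms are locally uniform in $\xi$. In particular, for fixed costs the optimal expected cost is $b/D^*+O(1)$.

**(b) Switches for first-order optimality.** Every first-order optimal scheme has $\liminf\bar S(\xi)\ge s_K$ at every $\xi$. For any prescribed $\omega(\alpha)\to\infty$, there is a first-order optimal scheme with excess delay $O(\omega)$ and $E_\psi S\to s_K$ at every $\psi$.

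**(c) Switches for bounded excess.** Let $s^*=s_K$ for a bounded family and $s^*=s_K+1$ for an unbounded one. There is a scheme with bounded excess and $E_\psi S\to s^*$ at every $\psi$. Every scheme with bounded excess has $\liminf\bar S(\xi)\ge s^*$ on a dense open set of $\xi$, and everywhere if its excess is locally uniformly bounded.

**(d) Growing switching costs.** Suppose that every switch costs $g=g(\alpha)$, where $g\to\infty$ and $g=o(b)$. Then

$$\min_{\text{schemes}}\ \sup_\psi\ \limsup_{\alpha\to0}\ \frac{E_\psi\mathcal C-b/D^*}{g}=s_K .$$

One scheme has $E_\psi\mathcal C=b/D^*+s_Kg+o(g)$ at every $\psi$.

*Proof.* Our policies are admissible by Proposition 7. Because of the random relabelling, their expected delays and switch counts do not depend on $i$.

Part (a) follows from Propositions 2 and 8, since $\tau\le\mathcal C\le\tau+g_{\max}S$.

For (b), truncate $\omega$ to $[1,b^{1/8}]$ and use Proposition 3 together with Proposition 8 for $\pi^0$.

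For (c) in the bounded case, use Propositions 3 and 8 with $\pi^0$. In the unbounded case, use Propositions 4 and 8 with $\pi^1$, whose excess is locally uniformly bounded.

For (d), the policy $\pi^0$ with $\omega=\min\{\sqrt g,b^{1/8}\}$ has the stated cost. Conversely, a scheme for which the supremum is finite is first-order optimal, because $g=o(b)$. Propositions 2 and 3 then show that its cost, averaged over $i$, is at least $b/D^*+(s_K-o(1))g$. ∎

**Theorem 11.** Let the family be unbounded. An order optimal scheme with budget $s$ exists if and only if $s\ge K+1$. Among such schemes, the least possible value of $\limsup\max_iE_{(i,\xi)}\tau/b$ is $\Gamma_s(\xi)$. The policy $\pi^0_s$ attains it for all $\xi$ simultaneously.

*Proof.* Combine Propositions 5, 7 and 9. The policy is order optimal because $\Gamma_s\le2/D^*$. ∎

## VII. An example

Take $K=8$ Gaussian arms with unit variance and means $0$ and $1$, the first setting simulated in [1]. Equation (3) gives $1/D^{(k)}=2\big(1+\sqrt{k/(k-1)}\big)^2$, so $1/D^*\approx8.654$.

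In the limit, first-order optimality takes $10.75$ switches on average, and bounded excess takes $11.75$. For eight Bernoulli arms, both take $10.75$. In the Gaussian case, (11) gives the following optimal delays per unit of $\log(1/\alpha)$.

| Budget $s$ | 9 | 10 | 11 | 12 | 13 | $\ge14$ |
|---|---|---|---|---|---|---|
| $\Gamma_s$ | 9.320 | 8.944 | 8.789 | 8.710 | 8.670 | 8.654 |

## VIII. Summary

Learning the parameters and paying fixed prices for switches add only a bounded amount to the cost of detecting an odd arm. First-order optimal delay requires $s_K$ switches on average. Bounded excess requires one more exactly when the family is unbounded.

We have not identified the best additive constant, or the best routes for unequal switching costs. The statistic (13) also lacks the closed-form updates that the conjugate prior provides in [1].

## Appendix A. Proof of Lemma 1

Parametrise the line through $\kappa_2$ and $\kappa_1$ by arc length, giving them coordinates $y<x$. Let $\phi$ be the restriction of $F$ to this line. The relative entropy between the distributions with coordinates $u$ and $v$ is

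$$B(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v).$$

**(a)** Let $J=B(x,z)-rB(y,z)$. For $y<z<x$,

$$J_x=\phi'(x)-\phi'(z)>0,\quad J_y=r(\phi'(z)-\phi'(y))>0,\quad J_z=-\phi''(z)\,[x-z+r(z-y)]<0.$$

Also $J>0$ at $z=y$, and $J<0$ at $z=x$. So (3) has a unique solution $z$, and it has positive derivatives in $x$ and $y$. The implicit function theorem makes $\tilde\eta$ smooth in $\xi$, and hence also $D^*,w_1,w_2$.

Conversely, $(\kappa_2,\tilde\kappa)$ determines the line and the points $y,z$. Since $J_x>0$ for $x>z$, it determines $x$ as well. Thus $\Phi$ is injective. The implicit function theorem gives it a smooth local inverse, so its Jacobian determinant is nonzero.

**(b)** Let

$$H(t;u,v)=\phi(t)-\phi(u)-(t-u)\frac{\phi(v)-\phi(u)}{v-u}$$

be the height of $\phi(t)$ above the secant through $u$ and $v$. It is symmetric in $u,v$, and $\partial_vH=(u-t)B(u,v)/(v-u)^2$. So when $u$ and $v$ lie on one side of $t$, moving either away from $t$ increases $H$ at a strictly positive rate. From (4),

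$$\frac1{(K-2)w_2}=D_2+D_1\frac{z-y}{x-z}=H(y;z,x),\qquad\frac1{w_1}=H(x;z,y).\tag{14}$$

Increasing $x$ increases $z$, and decreasing $y$ decreases $z$. Both assertions follow.

**(c)** For the swapped pair, the intermediate point $z'$ satisfies $B(y,z')=rB(x,z')$. At $z'$ we have $J=(1-r^2)B(x,z')>0$, so $z'<z$. Therefore

$$\frac1{(K-2)w_2(\eta_2,\eta_1)}=H(x;z',y)>H(x;z,y)=\frac1{w_1(\eta_1,\eta_2)}.$$

**(d)** Let $\theta,\theta'$ range over a compact set. In the inequality $F(\kappa)\ge(\theta+u)^T\kappa-A(\theta+u)$, take $u$ of small fixed length in the direction of $\kappa$. By (1), this gives $|\kappa(\eta)|\le C(1+D(\eta\|\theta))$. Using (1) again,

$$D(\eta\|\theta')\le C(1+D(\eta\|\theta))\quad\text{for all }\eta.\tag{15}$$

In particular, boundedness of the family does not depend on $\theta$. Note also that a bound on $D(\theta\|\tilde\eta)$, with $\theta$ in a compact set, confines $\tilde\eta$ to a compact subset of $\Psi$. This follows from (2) and the lower semicontinuity of $A$.

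Suppose that $\sup_\eta D^*(\eta,\theta)<\infty$. By (3), $\tilde\eta$ then stays in a compact set and $D(\eta\|\tilde\eta)$ is bounded. By (15), the family is bounded. Hence for an unbounded family the supremum is infinite, and $w_2\le1/D^*$ gives $\nu=0$.

Now let the family be bounded and let $\eta_2$ range over a compact set. Then $D^*=B(x,z)\le B(x,y)\le C$. So $\tilde\eta$ stays in a compact set, and $D_1$, $D_2$ and $z-y$ are bounded. Moreover $D_1\le C(x-z)^2$ when $x-z$ is small, so $D_1/(x-z)$ is bounded too. By (14), $1/w_2\le C$. ∎

## Appendix B. Proofs in the analysis

Throughout, $\psi=(i,\xi)$ is the true configuration, with $\xi$ in a compact subset of $\Xi$. We let the sampling rule run beyond $\tau$. Then $\tau$ is at most the time by which all $j\ne i$ have been eliminated.

### A. A lower bound on the statistic

**Lemma 12.** Let $j\ne i$, and let $N_a$ be the counts at time $n$. Put $t=\max\{n,b\}$ and $\Delta=\max_a|\Delta_a|$, and suppose $t\ge C$.

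(i) Let $\kappa(\theta)$ lie on the segment from $\kappa_1$ to $\kappa_2$. If $|\Delta_j|+\sqrt b\le cN_j$ and $|G_j(\theta)|+\sqrt b\le cN_{-j}$, then

$$Z_{ij}(n)\ge\Lambda_j(\theta)-\sqrt b\,|\theta-\tilde\eta|-C\Big[1+\log\frac tb+\frac\Delta{\sqrt t}+\frac{|\Delta_j|^2+b}{N_j}+\frac{|G_j(\theta)|^2+b}{N_{-j}}\Big].$$

(ii) If $\Delta+\sqrt b\le c\min_aN_a$, then

$$Z_{ij}(n)\ge\inf_\theta\sum_{a\ne j}N_aD(\eta_{[a]}\|\theta)-C(\Delta+\sqrt b+\log n).$$

*Proof.* Fix $\xi'=(u,v)$, and restrict the integral in (13) to the ball of radius $t^{-1/2}$ about the true $\xi$. At a point $\xi''$ of this ball,

$$\log\frac{f_n(i,\xi'')}{f_n(i,\xi)}=\sum_a\big[(\eta''_{[a]}-\eta_{[a]})^T\Delta_a-N_aD(\eta_{[a]}\|\eta''_{[a]})\big]\ge-C(1+\Delta/\sqrt t).$$

By Lemma 1(a) and (12), the ball has $q(\cdot|\xi')$-mass at least

$$c\,(b/t)^d\exp\big(-\sqrt b\,(|u-\eta_2|+|v-\theta|+|\theta-\tilde\eta|)\big).$$

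By (8),

$$\log\frac{f_n(i,\xi)}{f_n(j,u,v)}=\Lambda_j(\theta)+\big[N_jD(\eta_2\|u)-(u-\eta_2)^T\Delta_j\big]+\big[N_{-j}D(\theta\|v)-(v-\theta)^TG_j(\theta)\big].$$

For $x\ge0$ and $0\le y\le cN$, we have $cN\min\{x^2,x\}-yx\ge-y^2/(4cN)$. Using (2), apply this with $x=|u-\eta_2|$ and $y=|\Delta_j|+\sqrt b$. Apply it again with $x=|v-\theta|$ and $y=|G_j(\theta)|+\sqrt b$. The resulting bound does not depend on $(u,v)$, which proves (i).

For (ii), choose $\kappa(\theta)=\sum_{a\ne j}N_a\kappa_{[a]}/N_{-j}$, so that $G_j(\theta)=\sum_{a\ne j}\Delta_a$. For small $c$ the conditions of (i) hold, and its last two quotients are at most $C(\Delta+\sqrt b)$. Now use (7). ∎

### B. Proof of Proposition 6

For $n\ge Cb^2$, the safeguard ensures that every count is at least $n/(2K)$. By (5), the infimum in Lemma 12(ii) is at least $cn$.

Suppose that $|\Delta_a(l)|\le\epsilon n$ for all $a$ and all $l\le n$. If $\epsilon$ is small and $C$ is large, the lemma gives $Z_{ij}(n)\ge cn/2\ge b+\log(K-1)$ for every $j\ne i$. Hence $\tau\le n$. By the maximal form of Chernoff's bound, the supposition fails with probability at most $Ce^{-cn}$. ∎

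### C. Proof of Proposition 8

Condition on the relabelling, so that $i$ is the new label of the odd arm, and take $b$ large. We ignore the time limit $\lceil b^2\rceil$ until Step 6, where we check that it is not reached on the good event.

**Step 1: a good event.** Define

$$R=\sqrt{\omega_*}+\max_a\sup_{n\ge1}\frac{\sqrt b\,|\Delta_a(n)|}{\max\{n,b/\omega_*\}},\qquad\mathcal E=\{R\le b^{1/8}\}.$$

Doob's inequality and the moment bound for i.i.d. sums give $\|\max_{n\le N}|\Delta_a(n)|\|_{2k}\le C_k\sqrt N$ for every integer $k\ge1$. Summing over the dyadic ranges $N=2^lb/\omega_*$ gives $\|R\|_{2k}\le C_k\sqrt{\omega_*}$. Thus $ER^2\le C\omega_*$, and $P(\mathcal E^c)$ decays faster than any power of $b$.

Put $\bar n=\lceil2b/D^*\rceil$. The definition of $R$ gives

$$|\Delta_a(n)|\le CR\sqrt b\quad(n\le\bar n),\qquad|\Delta_a(n)|\le CRn/\sqrt b\quad(n\ge cb/\omega_*).\tag{16}$$

**Step 2: the estimates.** On $\mathcal E$ we have $|\Delta_a(m)|/m\le R\omega/\sqrt b\le b^{-1/4}$, so $|\bar\theta_a-\eta_{[a]}|\le Cb^{-1/4}$. Two arms therefore match exactly when they have the same type. Hence $p=\max\{i,2\}$, and the adopted guess $(i,\hat\xi)$ has the correct location.

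The definition of $\nu$ and the continuity of $w_2$ give

$$m_a\le\tfrac23bw_2(\eta_1,\eta_2)\quad(a\ne i),\qquad m_i\le\tfrac23bw_2(\eta_2,\eta_1)<\tfrac23bw_1(\xi).$$

In the other direction, $m_a\ge cb/\omega_*$ for $a\in\{1,p\}$ in $\pi^1$, and for all $a\le p$ in $\pi^0$. For $\pi^0$ with a bounded family, this uses Lemma 1(d). By (16),

$$|\hat\xi-\xi|\le CR/\sqrt b\quad\text{on }\mathcal E.\tag{17}$$

**Step 3: the filling counts.** Hats denote evaluation at $(i,\hat\xi)$. Let $T_a$ be the first $n\ge m_a$ with $\hat L_a(n)>b\hat w_{[a]}\hat D_{[a]}$, and let $O_a$ be the overshoot at that count.

On $\mathcal E$, (16) and (17) give $|\hat L_a(n)-nD_{[a]}|\le CR\sqrt b$ for $n\le\bar n$. The level is within $CR\sqrt b$ of $bw_{[a]}D_{[a]}$. Consequently,

$$|T_a-bw_{[a]}|\le CR\sqrt b,\tag{18}$$

and in particular $m_a<T_a<\bar n$.

The third step of the policy fills an arm under a wrong guess only if that arm is the odd one. The argument for (18), applied to the swapped pair, shows that such a fill ends at the count $bw_2(\eta_2,\eta_1)+O(R\sqrt b)$. This is below $T_i$ by Lemma 1(c). Thus, on $\mathcal E$, every arm is eventually filled under the correct guess, and that fill ends exactly at $T_a$.

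Fix $j\ne i$ and take the counts $N_a=T_a$. By (4), (16) and (18), $|G_j(\tilde\eta)|\le CR\sqrt b$. With $v=\tilde\eta(\hat\xi)$, formulas (1) and (8) give

$$\begin{aligned}\sum_{a\ne j}(\hat L_a-L_a)(T_a)={}&\sum_{a\ne j}\big[(\hat\eta_{[a]}-\eta_{[a]})^T\Delta_a-T_aD(\eta_{[a]}\|\hat\eta_{[a]})\big]\\&+N_{-j}D(\tilde\eta\|v)-(v-\tilde\eta)^TG_j(\tilde\eta).\end{aligned}$$

Every term is at most $CR^2$ in absolute value. The estimated levels add up to $b$, so on $\mathcal E$,

$$b-CR^2\le\sum_{a\ne j}L_a(T_a)\le b+CR^2+\sum_aO_a.\tag{19}$$

**Step 4: the expected filling time.** We extend these variables to the whole sample space without changing them on $\mathcal E$. Compute $m_a$ and $\hat\xi$ from the streams, using $p=\max\{i,2\}$ and the correct location, with the following conventions.

- Replace $m_a$ by $m$ if it is undefined or exceeds $\bar n$.
- Replace $\hat\xi$ by $\xi$ if it is undefined or $|\hat\xi-\xi|>\epsilon_0$. Here $\epsilon_0$ is so small that, within that distance, the increments of $\hat L_a$ have mean at least $D_{[a]}/2$ and bounded second moment.
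- Set $O_a=0$ if the level is already exceeded at $m_a$.
- After defining $O_a$, cap $T_a$ at $\bar n$.

Let $\mathcal F_{a,n}$ be generated by the first $n$ terms of stream $a$ and by all the other streams. Then $m_a$ and $T_a$ are bounded stopping times for this filtration, and $\hat\xi$ is $\mathcal F_{a,m_a}$-measurable.

Lorden's inequality [20] states that a random walk with i.i.d. increments $X$ of positive mean overshoots any nonnegative level by at most $E(X^+)^2/EX$ in expectation. Applied conditionally on $\mathcal F_{a,m_a}$, it gives $EO_a\le C$.

Wald's identity gives $EL_a(T_a)=D_{[a]}ET_a$. Also $|L_a(T_a)|\le C(b+R\sqrt b)$ everywhere, so $\mathcal E^c$ contributes $o(1)$ to this expectation. By (6) and (19),

$$D^*E\sum_aT_a=\frac1{K-1}\sum_{j\ne i}E\sum_{a\ne j}L_a(T_a)\le b+C\omega_*.\tag{20}$$

**Step 5: the pulls after filling.** Let

$$V=\sum_a\sup_{l\ge0}\big\{lD_{[a]}/2-L_a(T_a+l)+L_a(T_a)\big\}.$$

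By the strong Markov property, each summand is the maximum of a random walk with negative drift and exponential moments. Hence $P(V>x)\le Ce^{-cx}$. Put $\mathcal E'=\mathcal E\cap\{V\le b^{1/4}\}$.

On $\mathcal E'$, fix $j\ne i$ and consider a time at which

$$N_a=T_a+l_a\ \text{ with }\ 0\le l_a\le\sqrt b\quad(a\ne j),\qquad cb/\omega_*\le N_j\le\bar n.$$

Then $|G_j(\tilde\eta)|\le CR\sqrt b$ and $|\Delta_j|\le CRN_j/\sqrt b$. So Lemma 12(i) applies with $\theta=\tilde\eta$. Its bracket is at most $CR^2$, because $R^2\ge\omega_*$. Since $\Lambda_j(\tilde\eta)=\sum_{a\ne j}L_a(N_a)$, (19) gives

$$Z_{ij}\ge b+c\sum_{a\ne j}l_a-V-CR^2.$$

Thus $j$ has been eliminated at such a time if some $l_a$, $a\ne j$, equals $l^*=\lceil C'(R^2+V)\rceil$, where $C'$ is a large constant. On $\mathcal E'$ we have $l^*\le\sqrt b$.

If the route ends at the odd arm, then $l^*$ further pulls of it eliminate every $j\ne i$.

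Otherwise the policy is $\pi^0$, $p\ge3$, and the route ends with the arms $p-2$ and $p-1$. Once arm $p-2$ is filled, every arm except $p-1$ is filled, and arm $p-1$ has $m_{p-1}\ge cb/\omega_*$ samples. So at most $l^*$ further pulls of arm $p-2$ eliminate location $p-1$. Once arm $p-1$ is filled, $l^*$ further pulls of it eliminate all remaining $j\ne i$.

**Step 6: conclusion.** On $\mathcal E'$ we have shown that $\tau\le\sum_aT_a+2l^*$. This is less than $b^2$, so the safeguard is not used, and $S$ is at most the entry in the table.

The probability of the complement of $\mathcal E'$ decays faster than any power of $b$. By Proposition 6 and the Cauchy–Schwarz inequality, the complement contributes $o(1)$ to $E\tau$. Since $S\le\tau$, it contributes $o(1)$ to $ES$ as well.

Finally, $El^*\le C\omega_*$, so (20) gives the bound on the delay. Averaging the table over the relabelling gives the bounds on $ES$. ∎

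### D. Proof of Proposition 9

Keep the notation above and work on $\mathcal E'$. The complement contributes $o(1)$ to $E\tau$, as in Step 6.

If $k_p=K-1$, the policy coincides with $\pi^0$. It then uses at most $\max\{K+1,K+p-2\}\le s$ switches and at most $b/D^*+o(b)$ pulls. This case includes $i\le3$.

Suppose that $k=k_p<K-1$, so that $p=i$. The shortened route uses $p-1+k=s$ switches in total. Since $k\ge K-p+2$, it includes all arms that the search did not reach. At its end, every arm therefore has at least $m\ge b^{7/8}$ samples.

By (17), each arm on the shortened route has at least $(b+b^{3/4}/2)w^{(k)}_{[a]}(\xi)$ samples. By (16), whose first bound holds for all $n\le Cb$, we have $\Delta\le Cb^{5/8}$. For every $j\ne i$, the route contains the odd arm and at least $k-1$ non-odd arms other than $j$. Lemma 12(ii) and inequality (5) for $k+1$ arms give

$$Z_{ij}\ge b+b^{3/4}/2-Cb^{5/8}\ge b+\log(K-1).$$

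So the policy has stopped by the end of the route. Since $\nu\equiv0$, the arms off the route have only $m=o(b)$ samples each. The total number of pulls is thus at most $b/D^{(k)}+o(b)$. Averaging over the relabelling gives $E_\psi\tau\le b\Gamma_s(\xi)+o(b)$. ∎
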